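# HAN'S METHOD FOR LINEAR INEQUALITIES CAN RETURN A SOLUTION OF DOUBLY EXPONENTIAL LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han's method finds a least-squares solution of a system of linear inequalities in finitely many iterations. For rational data and exact arithmetic its answer is rational. We show that this answer can be doubly exponentially long. For every large $q$ there is a consistent system of $3q+9$ inequalities in $q+7$ unknowns, with integer coefficients of $O(q)$ digits, on which the method, started at the origin, returns a vector having a denominator of more than $2^{2^q}$ binary digits. Each inequality involves at most two unknowns. We also prove a doubly exponential upper bound for all rational data.

AMS (MOS) Subject Classification: 65F20, 90C20, 68Q25

Key Words: Linear inequalities, Least-squares solution, Exact line search, Bit complexity

## SIGNIFICANCE AND EXPLANATION

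A finite method promises an exact answer. The simplex method may take very long to reach its answer, but that answer is always short. We show that Han's method has no such property. It can repeatedly store a number, read it back and lengthen it, until merely printing the exact result takes doubly exponential time.

## 1. INTRODUCTION

Let $A$ be an $m\times n$ matrix and $b$ an $m$-vector. A least-squares solution of $Ax\le b$ is a minimizer of

$$f(x)=\tfrac12\|(Ax-b)_+\|^2 . \tag{1.1}$$

Han [7] minimizes $f$ by combining a pseudo-inverse Newton direction with an exact line search, and proves that the process stops for every system and every starting point. Related finite methods are due to Bramley and Winnicka [3], Pınar [11] and Mangasarian [9].

We ask how far Han's theorem can be made quantitative when the data are rational and the arithmetic is exact. There are two possible costs. The first is the number of iterations. Exponential lower bounds on it are known for the simplex method [8], Wolfe's method [4] and the active-set method [1]. In those examples the answer is determined by a final index set and has polynomial length.

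The second cost is the length of the numbers. Han's direction does not move an unknown that is absent from the active and violated inequalities. The answer can therefore depend on the whole history of the computation. We show that it can have $2^{2^{\Omega(\sqrt L)}}$ digits for an input of length $L$, and that it never has more than $2^{2^{\mathrm{poly}(L)}}$. The lower bound concerns the output itself, so it holds for every exact implementation that writes its answer as quotients of binary integers. We know of no earlier published bound on this length.

In Section 2 we recall the method and give the upper bound and a small example. In Section 3 we construct the system and follow the iterates. Their arithmetic is studied in Section 4, where the main theorem is proved. Section 5 contains some remarks.

## 2. THE PROBLEM

At a point $x$ let $I=I(x)=\{i\mid a_i^Tx\ge b_i\}$. We call the rows in $I$ *active*. Unless $x$ minimizes $f$, the method computes

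$$d=-A_I^+(A_Ix-b_I),\qquad \bar x=x+\bar\lambda d, \tag{2.1}$$

where $\bar\lambda$ is the smallest minimizer of $\theta(\lambda)=f(x+\lambda d)$. We call $\hat x=x+d$ the *target* and put $\delta=\|A_Id\|$. Besides finite termination we use three facts from [7] (Theorem 3.2, the proof of Theorem 4.4, and Lemma 4.9).

* (H1) The target is the least-squares solution of $A_Iy=b_I$ nearest to $x$.
* (H2) $f(x)-f(\bar x)\ge \delta^2/(2\|A\|^2\max_J\|A_J^+\|^2)$.
* (H3) If $I(\hat x)\supseteq I(x)$, then $\bar x$ minimizes $f$ or $I(\bar x)\supsetneq I(x)$.

Write a rational vector over its least common denominator. Its *length* is the largest number of binary digits among the integers that appear.

**THEOREM 2.1** Let $A,b,x^0$ be rational, of total encoding length $L$. The method stops within $2^{\mathrm{poly}(L)}$ iterations, and its $k$-th iterate has length at most $3^k\,\mathrm{poly}(L)$.

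**PROOF:** All matrices $A_I^+$ have length $\mathrm{poly}(L)$. The vector $A_I\hat x-b_I=A_IA_I^+b_I-b_I$ depends only on $I$, so its nonzero entries have absolute value at least some $\varepsilon=2^{-\mathrm{poly}(L)}$. This vector is at least $A_Id$ componentwise. Hence it is nonnegative when $\delta<\varepsilon$. By (H3), at most $m+1$ consecutive iterations have $\delta<\varepsilon$. By (H2), at most $2^{\mathrm{poly}(L)}$ iterations have $\delta\ge\varepsilon$.

Let $J=I(\bar x)$. Then $A_Jd\ne0$, since otherwise $\theta$ would be constant near its smallest minimizer. Thus $\bar\lambda=-(A_Jx-b_J)^TA_Jd/\|A_Jd\|^2$. The components of $\bar x$ are therefore polynomials in $x$ of degree at most three over a common denominator of degree at most two, with coefficients of length $\mathrm{poly}(L)$. So one iteration takes length $h$ to at most $3h+\mathrm{poly}(L)$. □

Long answers occur even when there are few iterations.

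**THEOREM 2.2** Let $q\ge1$ and $M=2q+1$. Apply the method to

$$s\le1,\qquad s\le-1,\qquad M(t_k-s)\le0\quad(k=1,\dots,q),$$

starting at $s=q+2$, $t_k=q+2-k$. It stops after $q+1$ iterations, and the final $t_q$ has denominator $M^{2^q}$.

**PROOF:** Put $\omega_0=2/M^2$ and $\omega_k=\omega_{k-1}+\omega_{k-1}^2$. The denominator of $\omega_k$ is $M^{2^{k+1}}$. Since $1/\omega_k\ge1/\omega_{k-1}-1$, we have $\omega_k\le1/(q+1)$ for $k\le q$.

We claim that before iteration $k$ we have $s>q+2-k$, that $t_i=(1+\omega_{i-1})s$ for $i<k$, and that the other $t_i$ have not moved. If so, the iteration multiplies $s,t_1,\dots,t_{k-1}$ by a common factor. For $k\le q$ and $t_k-1<s<t_k$, the value of $f$ on this line is $1+\frac12M^2[\omega_{k-1}s^2+(t_k-s)^2]$. Its minimizer $s=t_k/(1+\omega_{k-1})$ lies in that interval, which proves the claim. In iteration $q+1$ the function $f$ first vanishes at $s=-1$, where $t_q=-1-\omega_{q-1}$. □

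This example spends one unknown on each doubling of the length. We shall instead reuse four unknowns exponentially often.

A *row $g$ of weight $w$*, where $g$ is affine, means the inequality $\sqrt w\,g(x)\le0$. Its *force* at $x$ is $wg(x)$, which may be negative. Most of our line searches are settled by the following lemma.

**LEMMA 2.3** Let a row $g$ of weight $w$ have value $-\kappa<0$ at $x$ and slope $v>\kappa$ along $d$. Define $\lambda\in(0,1)$ by

$$\lambda=\frac\kappa v+\frac{(1-\lambda)\delta^2}{wv^2}.$$

Suppose that at $x+\lambda d$ the rows of $I$ are positive and all other rows except $g$ are negative. Then $\bar\lambda=\lambda$, and the force of $g$ at $\bar x$ is $(1-\lambda)\delta^2/v$.

**PROOF:** For $\tau$ near $\lambda$ we have $\theta'(\tau)=(\tau-1)\delta^2+wv(\tau v-\kappa)$. This is strictly increasing and vanishes at $\lambda$, and $\theta$ is convex. □

## 3. THE SYSTEM

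Let $q\ge3$, $N=2^q$, $\gamma_j=4^{q-j}$ and $R=4^{Cq}$, where $C$ is a sufficiently large absolute integer constant. The unknowns are $z=(u,y_0,\dots,y_q)$, $s$ and $t_0,\dots,t_3$. Subscripts of $t$ and $\ell$ are read modulo 4. The $3q+9$ rows are as follows.

| name | row | weight |
|---|---|---|
| soft | $R-u$ | $R^{-1}$ |
| soft | $G_j=y_j+\gamma_jR(3R-2u)$, $\ 0\le j\le q$ | $R^{-4}$ |
| chain, level $0$ | $N-u-y_0$ | $R^4$ |
| chain, level $j$ | $\pm(y_{j-1}-2^{q-j})-y_j$, $\ 1\le j\le q$ | $4^jR^4$ |
| anchor | $\pm s$ | $R^{-5}$ |
| latch | $\ell_i=(-1)^i(s-t_i)$, $\ 0\le i\le3$ | $R^8$ |

The unknowns $z$ will count from $0$ to $N-1$, while $s$ and the $t_i$ hold the long numbers. The two groups interact only through the stepsize.

We write $\mathcal O(X)$ for a quantity of norm at most $2^{C_0q}X$, where $C_0$ is an absolute constant independent of $C$. Thus $N$ and $\gamma_j$ are $\mathcal O(1)$. We fix $C$ last, so large that $R^{1/2}$ dominates the finitely many implied factors.

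We first describe the chain. Put $Y_0(\tau)=N-\tau$ and $Y_j(\tau)=|Y_{j-1}(\tau)-2^{q-j}|$. On $[0,N]$, $Y_j(\tau)$ is the distance from $\tau$ to the nearest odd multiple of $2^{q-j}$.

Fix an integer $c$ with $0\le c<N$. On $[c,c+1]$ the slope $\sigma_j$ of $Y_j$ is $+1$ if the binary digit of $c$ of value $2^{q-j}$ is one, and $-1$ otherwise. We call level $j$ *rising* or *falling* accordingly. Level $0$ is always falling. Introduce the coordinates

$$\xi_{-1}=u,\qquad \xi_j=c+\sigma_j(y_j-Y_j(c)).$$

One row of each level vanishes on the segment $\{(\tau,Y(\tau))\mid c\le\tau\le c+1\}$, namely

$$h_j=\sigma_j(\xi_{j-1}-\xi_j). \tag{3.1}$$

Let $E_c=\{h_0,\dots,h_q\}$. For $j\ge1$ the other row of level $j$ is $h_j'=-h_j-2y_j$.

If $c\le N-2$, exactly one level $i$ has $Y_i(c+1)=0$, and the others have $Y_j(c+1)\ge1$. We call $i$ the *carry level*. It is falling, $i\ge1$, all levels $j>i$ are rising, and

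$$h_i'=\xi_{i-1}+\xi_i-2(c+1). \tag{3.2}$$

Passing from $c$ to $c+1$ reverses $\sigma_j$ exactly for $j\ge i$. The sign $\pm$ that selects $h_j$ in the table is $\sigma_{j-1}\sigma_j$. Hence $E_{c+1}$ is $E_c$ with $h_i$ replaced by $h_i'$.

For a set $S$ of chain rows, let $F_S(z)$ be half the weighted sum of squares of the soft rows and the rows in $S$. Its Hessian $H_S$ is positive definite. Let $P_S$ be its minimizer. Suppose that all soft rows are active, that $S$ is the set of active chain rows, and that $s\ne0$. Then (H1) gives the following description of an iteration, with $\mu=1-\bar\lambda$:

$$z-P_S,\ s\ \text{and the }t_i\text{ of active latches are multiplied by }\mu;\ \text{the other }t_i\text{ are unchanged.} \tag{3.3}$$

**LEMMA 3.1** (a) Let $S\subseteq E_c$ contain the rows of all rising levels. Cut the list $-1,0,\dots,q$ into blocks, starting a new block at each $j$ with $h_j\notin S$. At $P_S$ we have $\xi_j=R+\mathcal O(1)$ in the first block. In any other block $T$,

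$$\xi_j=v_TR^2+\mathcal O(R),\qquad v_T=-\frac1{|T|}\sum_{l\in T}\sigma_l\gamma_l\ \ge\ \frac{2}{3(q+1)},$$

and $v_{T'}\le\frac38v_T$ if $T'$ follows $T$. The forces of the rows in $S$ are $\mathcal O(R^{-2})$, and those in the first block are positive.

(b) Let $c\le N-2$ and $S=E_c\cup\{h_i'\}$, where $i$ is the carry level. Up to $\mathcal O(R^{-1})$, the forces at $P_S$ are $\sigma_j$ for $h_j$ with $j<i$, $-\frac12$ for $h_i$, $\frac12$ for $h_i'$, and $0$ for $h_j$ with $j>i$.

**PROOF:** We first minimize $F_\emptyset$ subject to the vanishing of the rows in $S$. Let $P^\infty$ be the solution and $\varphi^\infty$ the vector of multipliers.

In case (a) the $\xi_j$ are constant on each block. For fixed $u$, the best value on a block $T$ other than the first is

$$c-\frac1{|T|}\sum_{l\in T}\sigma_lY_l(c)+v_TR(3R-2u).$$

After this substitution $G_j=\alpha_j+\beta_j(u-R)$, with $\alpha_j=\mathcal O(R^2)$ and $\beta_j=\mathcal O(R)$. Hence

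$$u-R=-\frac{R^{-4}\sum\alpha_j\beta_j}{R^{-1}+R^{-4}\sum\beta_j^2}=\mathcal O(1),$$

which gives the stated positions. Stationarity in $\xi_0,\dots,\xi_q$ gives $\varphi_j^\infty=\sigma_jR^{-4}\sum_l\sigma_lG_l$, where $l\ge j$ runs through the block of $j$. This is $\mathcal O(R^{-2})$. In the first block $G_l=\gamma_lR^2+\mathcal O(R)$, and $\sum_{l>j}\gamma_l<\gamma_j/3$, so there $\varphi_j^\infty\ge\frac12R^{-2}$.

A block $T$ beginning at $j\ge0$ consists of one falling level followed by rising ones. Thus $2\gamma_j/(3|T|)\le v_T\le\gamma_j$. In particular $v_{T'}\le4^{-|T|}\gamma_j\le\frac38v_T$.

In case (b) all $\xi_j$ equal $c+1$ at $P^\infty$, and there $\nabla F_\emptyset=(-1,0,\dots,0)+\mathcal O(R^{-1})$. The stated values of the multipliers follow from (3.1) and (3.2).

Now let $B$ be the matrix of the unweighted gradients of the rows in $S$, let $\Omega$ be the diagonal matrix of their weights, and let $\varphi$ be their forces at $P_S$. Put $D=H_\emptyset$. Subtracting the two sets of stationarity conditions gives

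$$(BD^{-1}B^T+\Omega^{-1})(\varphi-\varphi^\infty)=-\Omega^{-1}\varphi^\infty,\qquad P_S-P^\infty=-D^{-1}B^T(\varphi-\varphi^\infty).$$

By (3.1) and (3.2), $B$ has a right inverse of norm $\mathcal O(1)$. The soft rows form a triangular system, from which $\|D\|=\mathcal O(R^{-1})$ and $\|D^{-1}\|=\mathcal O(R^4)$. Therefore $\varphi-\varphi^\infty=\mathcal O(R^{-5})$ and $P_S-P^\infty=\mathcal O(R^{-1})$. □

Fix a number $a\in[1,2]$. We call $x$ a *$c$-point* if the following conditions hold.

1. $|u-c|\le R^{-1}$, and all $h_j'$ are negative.
2. On a falling level the force of $h_j$ lies in $[-3,-\frac14]$. On a rising level it is within $cR^{-1/2}$ of $\frac12$ or of $\frac32$.
3. The numbers $s,t_c,t_{c-1},t_{c-2},-t_{c+1}$ are within $(c+1)R^{-1}$ of $(-1)^ca$.
4. $0<\ell_c\le R^{-8}$, $\ -2R^{-8}\le\ell_{c-1}<0$, and $\ell_{c-2}<0$.

At a $c$-point all $\xi_j$ are $c+\mathcal O(R^{-1})$. We start the method at the $0$-point $x^0$ given by

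$$\begin{gathered}u=0,\qquad y_j=2^{q-j}+R^{-4}\sum_{l=0}^j4^{-l},\\ s=a,\quad t_0=t_3=(1-\tfrac12R^{-8})a,\quad t_1=-a,\quad t_2=(1+\tfrac12R^{-8})a.\end{gathered} \tag{3.4}$$

**LEMMA 3.2** From a $c$-point the method performs the following iterations.

(a) One iteration makes $\ell_{c-1}$ active.

(b) One iteration for each falling level $j$, in increasing order, makes $h_j$ active.

If $c\le N-2$ and $i$ is the carry level, it continues as follows.

(c) One iteration makes $h_i'$ active.

(d) One iteration leads to a $(c+1)$-point.

In (a), (b) and (c) no other row changes sign.

**PROOF:** For (a), (b) and (c) we use Lemmas 2.3 and 3.1(a), and we begin with the checks common to these steps. As the estimates below show, $z$, $s$ and the forces of the active chain rows remain $\mathcal O(1)$, and the values of the active latches remain $\mathcal O(R^{-7})$. So the soft rows are positive. The row $R-u$ contributes $R+\mathcal O(1)$ to $\delta^2$, and all other rows together contribute $\mathcal O(1)$. Thus

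$$\delta^2=R+\mathcal O(1).$$

Every $\xi_j$ increases along $d$, at a rate $\mathcal O(R^2)$. A step $\lambda\in(0,1)$ keeps the sign of $s$ and of the active latches, by (3.3). It decreases $\ell_{c-2}$, and $\ell_{c+1}=-|s|-|t_{c+1}|$ stays negative. It replaces the force of an active chain row by a convex combination of that force and the force at the target.

In (a) and (b) each step will be $\mathcal O(R^{-6})$. Hence the $\xi_j$ remain $c+\mathcal O(R^{-1})$, and the rising rows remain positive. Also $h_j'<0$ whenever $Y_j(c)\ge1$. If $Y_j(c)=0$, then $h_j'=2c-\xi_{j-1}-\xi_j$ decreases and so remains negative.

(a) The row $\ell_{c-1}$ has $\kappa\le2R^{-8}$ and slope $|s|$. The step of Lemma 2.3 is $\mathcal O(R^{-7})$. It changes the force of each $h_j$ by $\mathcal O(R^{-1})$, so the lemma applies. Afterwards $\ell_{c-1}=\mathcal O(R^{-7})$.

(b) Suppose that $h_j$ is the first inactive row of $E_c$, and that the falling rows before it have positive forces $\mathcal O(R^{-1})$. Consider

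$$u-\xi_q=\sum_{l=0}^q\sigma_lh_l .$$

This sum was $\mathcal O(R^{-4})$ at the $c$-point. It has decreased since, because $q$ has not been in the first block. Its only negative terms come from active falling rows, and each of these is at least $-R^{-4}$. Hence $\kappa=-h_j=\mathcal O(R^{-4})$.

The slope of $h_j$ is $v=v_TR^2+\mathcal O(R)$, where $T$ is the second block. So the step of Lemma 2.3 is $\mathcal O(R^{-6})$. Each later inactive row of $E_c$ decreases, because $v_{T'}\le\frac38v_T$ for consecutive blocks. The earlier falling rows lie in the first block, where the target forces are positive and $\mathcal O(R^{-2})$. Their forces thus stay positive and $\mathcal O(R^{-1})$. The lemma applies, and $h_j$ receives the force

$$\frac{1+\mathcal O(R^{-1})}{v_TR}. \tag{3.5}$$

(c) There is now only one block, and every $\xi_j$ has slope $R+\mathcal O(1)$. By (3.2), the row $h_i'$ has $\kappa=2+\mathcal O(R^{-1})$ and $v=2R+\mathcal O(1)$. The step of Lemma 2.3 is $R^{-1}+\mathcal O(R^{-2})$, and it brings every $\xi_j$ to $c+1+\mathcal O(R^{-1})$. There $h_j'<0$ for $j\ne i$. The rows of $E_c$ stay positive, since their target forces are positive. The lemma applies, and $h_i'$ receives the force $\frac12+\mathcal O(R^{-1})$.

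At this stage $s$ and the forces of the rising rows differ by $\mathcal O(R^{-1})$ from their values at the $c$-point. The falling rows have forces $\mathcal O(R^{-1})$.

(d) The $q+2$ active chain rows have values $\mathcal O(R^{-4})$ both at the current point and at the target. They determine $z$, so the $z$-part of $d$ is $\mathcal O(R^{-4})$. Let $\lambda\in[\frac32,\frac52]$. The soft rows and the inactive chain rows keep their signs at $x+\lambda d$. Let $\varphi_j$ be the current force of $h_j$. By Lemma 3.1(b), the forces at $x+\lambda d$ are, up to $\mathcal O(R^{-1})$, as follows.

| row | force | sign |
|---|---|---|
| $h_j$, $j<i$, falling | $-\lambda$ | negative |
| $h_j$, $j<i$, rising | $1+(1-\lambda)(\varphi_j-1)$ | positive |
| $h_i$ | $-\lambda/2$ | negative |
| $h_i'$ | $1/2$ | positive |
| $h_j$, $j>i$ | $(1-\lambda)\varphi_j$ | negative |

The latches $\ell_c,\ell_{c-1},\ell_{c-2}$ are negative there, and $\ell_{c+1}$ has the value $(\lambda-1)|s|-|t_{c+1}|$.

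Call a row of $I$ *kept* if it is positive at $x+\lambda d$, and *dropped* otherwise. The two anchors together always contribute $\frac12R^{-5}s^2$ to $f$, and we count them as one kept row. The normal equation $A_I^T(A_I\hat x-b_I)=0$ gives

$$\theta'(\lambda)=(\lambda-1)\sum_{\rm kept}(a_r^Td)^2-\sum_{\rm dropped}(a_r^T\hat x-b_r)a_r^Td+R^8|s|\big((\lambda-1)|s|-|t_{c+1}|\big)_+ .$$

A chain row of weight $w$, with force $\varphi$ and target force $\varphi^*$, contributes $(\varphi^*-\varphi)^2/w$ to the first sum or $\varphi^*(\varphi^*-\varphi)/w$ to the second.

In the first sum, a rising level $j$ contributes $(\frac14+\mathcal O(R^{-1/2}))4^{-j}R^{-4}$, and all other rows contribute $\mathcal O(R^{-5})$. So the first sum is at most $(\frac1{12}+\mathcal O(R^{-1/2}))R^{-4}$.

In the second sum, $h_0$ contributes $(1+\mathcal O(R^{-1}))R^{-4}$ and the latches contribute zero. Every other term is positive or $\mathcal O(R^{-5})$.

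The first two terms of $\theta'$ therefore have a negative total, which is $\mathcal O(R^{-4})$. The third term starts at $\lambda=1+|t_{c+1}/s|=2+\mathcal O(R^{-1})$. It follows that

$$\bar\lambda=2+\mathcal O(R^{-1}),\qquad 0<\ell_{c+1}(\bar x)=\mathcal O(R^{-12}).$$

We check that $\bar x$ is a $(c+1)$-point. The rows in the table have values $\mathcal O(R^{-4})$, so $u=c+1+\mathcal O(R^{-4})$. The table gives the rest of conditions 1 and 2. In particular, a kept force $\varphi_j$ becomes $2-\varphi_j+\mathcal O(R^{-1})$, which exchanges $\frac12$ and $\frac32$ and adds less than $R^{-1/2}$ to the error.

The unknowns $t_{c+1}$ and $t_{c+2}$ have not moved since the $c$-point. The new $s,t_c,t_{c-1}$ are within $\mathcal O(R^{-7})$ of $t_{c+1}$. This gives condition 3. Finally, $\ell_c$ and $\ell_{c-1}$ were multiplied by $\mu\in(-2,0)$, which gives condition 4. □

Thus the method passes through $c$-points for $c=0,1,\dots,N-1$. We need to know only one thing about the rest of the run.

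**LEMMA 3.3** The system is consistent, and the returned value of $t_1$ is its value at the $(N-1)$-point.

**PROOF:** Let $c=N-1$. Then $t_1=t_{c-2}=-a+\mathcal O(R^{-1})$, and only level $0$ is falling. Let $x$ be the iterate after steps (a) and (b), and consider $x+\frac74d$.

At this point every $\xi_j$ is $\frac74R+\mathcal O(1)$. Hence $R-u$, the $G_j$ and the $h_j'$ are negative. A force $\varphi_j$ at $x$ becomes $-\frac34\varphi_j+\mathcal O(R^{-2})$, which is negative by condition 2 and (3.5). The active latches have changed sign. The other two latches are negative, because $s$ has become $-\frac34s$ while their $t_i$ have not moved. So only an anchor is violated. Replacing $s$ and all $t_i$ by zero gives a feasible point.

All iterates after $x$ satisfy $f\le\theta(\frac74)$, and hence $|s|\le\frac34a+\mathcal O(R^{-1})$. So $\ell_1=t_1-s$ is negative at $x$ and at all later iterates. No other row contains $t_1$, and by (H1) this unknown never moves again. □

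## 4. DOUBLY EXPONENTIAL GROWTH

The active sets in Lemma 3.2 do not depend on $a$. We shall choose $a$ divisible by a suitable prime $p$, and show that the exponent of $p$ in $s$ at least triples between consecutive $c$-points.

Fix $c\le N-2$. Let

$$S_0\subset S_1\subset\dots\subset S_K\supset S_{K+1}$$

be the successive distinct sets of active chain rows in Lemma 3.2. Here $2\le K\le q+2$. Each of the first $K$ transitions adds one row, the last of these being $h_i'$. The rows of $S_K$ have independent gradients. The set $S_{K+1}$ contains $h_i'$ but not $h_0$.

Write $F_k,H_k,P_k$ for the objects belonging to $S_k$, and put $\Delta_k=P_k-P_{k+1}$. Define vectors, independent of $a$, by

$$e_1=\Delta_0,\qquad e_{k+1}=\Delta_k+\mu_ke_k,\qquad \mu_k=-\frac{\Delta_k^TH_{k+1}e_k}{e_k^TH_{k+1}e_k}\quad(1\le k\le K). \tag{4.1}$$

They will describe the iterates modulo $p$.

**LEMMA 4.1** The vectors $e_1,\dots,e_{K+1}$ are well defined and nonzero.

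**PROOF:** For $k<K$, multiply the row in $S_{k+1}\setminus S_k$ by the square root of its weight. Let $r_k$ be its gradient and $\rho_k$ its value at $P_k$. This row passed from negative to positive in a step less than one toward $P_k$, so $\rho_k>0$. We have

$$H_{k+1}=H_k+r_kr_k^T,\qquad H_{k+1}\Delta_k=\nabla F_{k+1}(P_k)=\rho_kr_k .$$

Thus $H_1e_1=\rho_0r_0$. If $e_k\neq0$ and $1\le k<K$, substitution in (4.1) gives

$$H_{k+1}e_{k+1}=\mu_kH_ke_k+\rho_k\,\frac{e_k^TH_ke_k}{e_k^TH_{k+1}e_k}\,r_k .$$

By induction, for $k\le K$ the vector $H_ke_k$ is a combination of $r_0,\dots,r_{k-1}$ in which $r_{k-1}$ has a nonzero coefficient. By independence, $e_k\ne0$.

In the last transition, $H_{K+1}e_{K+1}-\mu_KH_Ke_K$ is a combination of the gradients of the dropped rows, and $r_{K-1}$ is not among them. Hence $e_{K+1}\ne0$ if $\mu_K\ne0$. If $\mu_K=0$, then $H_{K+1}e_{K+1}=\nabla F_{K+1}(P_K)$. This is minus the sum of the unweighted gradients of the dropped rows, each multiplied by its force at $P_K$. It is nonzero because the force of $h_0$ is nonzero, by Lemma 3.1(b). □

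Let $\nu$ denote the exponent of a prime $p$ in a rational number, with $\nu(0)=\infty$. For a vector, $\nu$ is the least exponent among the components. Put $e^0=z^0-P_\emptyset$, with $z^0$ from (3.4). Its first component is $-R$, so it is nonzero.

We call an odd prime $p$ *good* if $\nu((e^0)^TH_\emptyset e^0)=0$ and, for every $c\le N-2$,

$$\begin{gathered}\nu(P_k)\ge0\quad(0\le k\le K+1),\\ \nu(e_k^TH_{k+1}e_k)=0\quad(1\le k\le K),\qquad \nu(e_{K+1}^TH_{K+1}e_{K+1})=0 .\end{gathered} \tag{4.2}$$

The weights are powers of two. So for a good prime they have $\nu=0$, and all $H_k$, $\mu_k$, $e_k$ and $e^0$ have $\nu\ge0$.

**LEMMA 4.2** At most $4^q\,\mathrm{poly}(q)$ primes are not good. Hence for large $q$ there is a good prime below $5^q$.

**PROOF:** The $P_k$ and $H_k$ have length $\mathrm{poly}(q)$. Formula (4.1) expresses $e_{k+1}$ as a vector of quadratic forms in $e_k$ divided by one quadratic form. Each application therefore takes length $h$ to at most $2h+\mathrm{poly}(q)$. As $K\le q+2$, every $e_k$ has length at most $2^q\,\mathrm{poly}(q)$.

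By Lemma 4.1, the quadratic expressions in the definition of a good prime are nonzero. Multiply together their numerators and denominators and the denominators of the $P_k$, for all $c$. The product is a nonzero integer of at most $4^q\,\mathrm{poly}(q)$ digits, and every odd prime that is not good divides it. The last assertion follows from Chebyshev's lower bound, of order $X/\log X$, for the number of primes below $X$. □

**LEMMA 4.3** Let $p$ be good and $a=p/2^{\lfloor\log_2p\rfloor}$. In the run from (3.4), $\nu(s)\ge3^c$ at the $c$-point. If $c\le N-2$, then $\nu(t_{c-1})\ge3^c$ at the $(c+1)$-point.

**PROOF:** At any iterate write $e=z-P_S$, where $S$ is the current set of active chain rows. We prove by induction that at the $c$-point

$$\nu(s)\ge3^c,\qquad \nu(t_i)\ge1\ \text{ for all }i,\qquad \nu(e)\ge0,\qquad \nu(e^TH_0e)=0. \tag{4.3}$$

This holds for $c=0$. Assume it for some $c\le N-2$, and put $\alpha=\nu(s)$ and $\beta=\nu(t_{c-1})$. Both are finite, by condition 3.

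In each iteration $\mu=1-\bar\lambda$ minimizes the quadratic formed from the rows that are active at the new point. Lemma 3.2 and (3.3) therefore give exact formulas for $\mu$. In each formula the unknowns have their values at the start of that iteration.

*Step (a).* The chain rows do not change, and

$$\mu=\frac{R^8\,s\,t_{c-1}}{e^TH_0e+R^{-5}s^2+R^8(s-t_c)^2+R^8s^2}.$$

The denominator has $\nu=0$, so $\nu(\mu)=\alpha+\beta$. The unknown $t_{c-1}$ does not move. After the step,

$$\nu(e)\ge\alpha+\beta,\quad \nu(s)=2\alpha+\beta,\quad \nu(t_c)\ge\alpha+\beta+1,\quad \nu(t_{c-1})=\beta. \tag{4.4}$$

*Steps (b) and (c).* In the transition from $S_k$ to $S_{k+1}$, where $0\le k<K$, the vector $e$ becomes $\Delta_k+\mu e$, with

$$\mu=-\frac{\Delta_k^TH_{k+1}e}{e^TH_{k+1}e+R^{-5}s^2+R^8(s-t_c)^2+R^8(s-t_{c-1})^2}. \tag{4.5}$$

First let $k=0$. By (4.4), the last term of the denominator has $\nu=2\beta$ and the other terms have larger $\nu$. The numerator has $\nu\ge\alpha+\beta$. Hence $\nu(\mu)\ge\alpha-\beta$, and after the step

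$$\nu(e-e_1)\ge2\alpha,\quad \nu(s)\ge3\alpha,\quad \nu(t_c)\ge1,\quad \nu(t_{c-1})\ge\alpha. \tag{4.6}$$

Now let $k\ge1$. Suppose that $e\equiv e_k$ and that $s$ and all $t_i$ vanish modulo $p$. By (4.2), the denominator of (4.5) has $\nu=0$. Hence $\nu(\mu)\ge0$ and $\mu\equiv\mu_k$. The new $e$ is congruent to $e_{k+1}$, and the exponents of $p$ in $s$ and the $t_i$ do not decrease.

*Step (d).* The only active latch at the new point is $\ell_{c+1}$, and $t_{c+1}$ does not move. Thus

$$\mu=-\frac{\Delta_K^TH_{K+1}e-R^8\,s\,t_{c+1}}{e^TH_{K+1}e+(R^{-5}+R^8)s^2}.$$

Again $\nu(\mu)\ge0$ and $\mu\equiv\mu_K$, and the new $e$ is congruent to $e_{K+1}$. So the last three bounds of (4.6) still hold at the $(c+1)$-point. Together with (4.2) they give (4.3) for $c+1$, as well as the assertion on $t_{c-1}$. □

We can now prove the main result.

**THEOREM 4.4** For every sufficiently large $q$ there is a consistent system $Ax\le b$ of $3q+9$ inequalities in $q+7$ unknowns with the following properties.

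(a) Each inequality involves at most two unknowns, and the entries of $A$ and $b$ are integers of $O(q)$ binary digits.

(b) Han's method, started at $x=0$ and run in exact arithmetic, returns a solution with a component whose denominator in lowest terms has more than $2^{2^q}$ binary digits.

**PROOF:** Take a good prime $p<5^q$, and start the system of Section 3 at (3.4) with $a$ as in Lemma 4.3. Apply that lemma with $c=N-2$, noting that $t_{N-3}=t_1$. By Lemma 3.3, the returned $t_1$ has $\nu(t_1)\ge3^{N-2}$. Since $0<|t_1|\le3$, its denominator is at least $p^{3^{N-2}}/3$.

Move the origin to $x^0$ and multiply all inequalities by one power of two that clears their denominators. This merely translates the iterates, and it gives (a). The returned component becomes $t_1+a$. The denominator of $a$ is less than $p$, so that of $t_1+a$ is at least $p^{3^{N-2}-2}$. Finally, $3^{N-2}-2\ge2^N$ for $N\ge8$. □

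These systems have encoding length $O(q^2)$. With Theorem 2.1 we obtain the following corollary.

**COROLLARY 4.5** Over all rational inputs $A,b,x^0$ of encoding length at most $L$, the greatest length of the answer of Han's method in exact arithmetic lies between $2^{2^{\Omega(\sqrt L)}}$ and $2^{2^{\mathrm{poly}(L)}}$.

## 5. REMARKS

The lower bound does not depend on the full strength of the minimum-norm rule. In the iterations of Lemma 3.2 the nonzero columns of $A_I$ are independent and the minimizer of $\theta$ is unique. Theorem 4.4 therefore holds for every exact line search and every choice of least-squares direction that leaves unchanged the unknowns absent from $A_I$, whenever that variant stops. This covers the basic solutions obtained from a QR factorization with column pivoting, as in [3].

An inconsistent example is obtained by adding an unknown $w$, started at zero, with the inequalities $w\le-1$ and $-w\le-1$.

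Han also proposes to solve a linear program through its primal-dual system of inequalities [7, Section 5]. The bound applies there, from a suitable starting point. Add the lower bound $-R^2$ on every unknown of Section 3. These bounds are inactive at the iterates of Lemma 3.2 and at the trial point of Lemma 3.3, and the bound on $t_1$ never becomes active, so the proofs are unchanged. A translation turns the bounds into nonnegativity constraints. With a zero objective, the remaining rows of the primal-dual system are homogeneous and contain only the dual unknowns. Started at zero, those unknowns never move.

Some ingredients of the construction are old. Forcing a method to count in binary goes back to Klee and Minty [8]. Repeated folding by absolute-value inequalities was used by Ben-Tal and Nemirovski [2] to describe polygons with exponentially many sides. Exponentially long intermediate numbers are known for integer Gaussian elimination [5], and the growth of the length of rational iterates is a familiar subject in discrete dynamics [6]. The step particular to Han's method is (4.4)–(4.6). An unknown left untouched by the pseudo-inverse has a negligible effect on the real size of the next denominator, yet it determines the power of $p$ in that denominator.

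The system of Section 3 is explicit, but the prime is obtained by counting. By Lemma 4.2, all but an exponentially small fraction of the primes below $5^q$ will do.

The systems themselves are easy, since inequalities with two unknowns each can be solved in strongly polynomial time [10]. Our results make no claim about floating-point versions of the method, or about versions that round their iterates. They show that some change in the method is necessary if an exact answer is to be guaranteed even in singly exponential time.
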